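\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\prox}[1]{\operatorname{prox}_{#1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Et}{E^{\mathrm T}}
\newcommand{\eps}{\varepsilon}

\title{A sharp penalty threshold for globalizing Newton's method on the Lagrange optimality system}
\author{Claude}
\date{Autonomous unpublished manuscript}

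\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the Newton method of Jin and Takeuchi for minimizing $f(x)+\phi(Ex)$, which converges locally for every penalty parameter $c>0$. We determine for which $c$ it can be globalized by damping alone, uniformly in the convex function $\phi$. For the class of problems whose reduced Hessian has its spectrum in $[\mu_1,\mu_2]$, this is possible if and only if
$\sqrt{\mu_2}-\sqrt{\mu_1}<\sqrt{c}+\sqrt{\mu_1\mu_2/c}$.
Under this condition, a weighted difference of two augmented Lagrangians yields a merit function and a global linear rate that is independent of $\phi$ and of the dimension. Otherwise, every constant step size cycles on some polyhedral problem in four variables, and no deterministic step size rule has a uniform complexity bound. In particular, all penalty parameters are allowed exactly when $\mu_2/\mu_1<17+12\sqrt2$.
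\end{abstract}

\section{Introduction}
This paper concerns the global convergence of a Newton method for the problem
\begin{equation}\label{min}
\min_{x\in\R^n} f(x)+\phi(Ex),
\end{equation}
where $f$ is smooth and strongly convex, $E\in\R^{m\times n}$ is surjective, and $\phi$ is an arbitrary proper, closed, convex function. For a penalty parameter $c>0$, the augmented Lagrangian of Fortin \cite{Fortin}, see also \cite{IK}, is
\begin{equation*}
L_c(x,\lambda)=f(x)+\phi_c(Ex+\lambda/c)-\tfrac1{2c}\|\lambda\|^2,
\end{equation*}
with $\phi_c$ the Moreau envelope of $\phi$. Jin and Takeuchi \cite{JT} applied a generalized Newton method to the Lagrange optimality system $D_xL_c=0$, $D_\lambda L_c=0$. When the proximity operator of $\phi$ is semismooth, they proved local superlinear convergence for every $c>0$, and they left the construction of a merit function as an open problem. Some globalization is necessary: the method contains the primal-dual active set method \cite{BIK,HIK}, whose full steps can cycle \cite{BG,CHR}.

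Dhingra, Khong and Jovanovi\'c \cite{DKJ} showed that the corresponding continuous-time Newton inclusion is globally exponentially stable, with a rate that depends neither on $c$ nor on the conditioning of $f$. Their main discrete algorithm, however, adapts the penalty parameter. Other globalizations of related Newton methods regularize the Newton matrix \cite{ADPS,DDHW}, use a trust region \cite{OM}, or insert splitting steps \cite{GOV}. Smooth merit functions for a fixed penalty are known when $c$ lies at or beyond one end of the spectrum of $D^2f$. For $E=I$ and $c$ above the spectrum, one has the forward-backward envelope $L_c(x,-Df(x))$ of Patrinos, Stella and Bemporad \cite{PSB}. For Tikhonov regularized least squares with $c$ equal to the regularization weight, which bounds the spectrum from below, one has the dual objective used by Hinze and Vierling \cite{HV} and by Wachsmuth \cite{Wachsmuth}.

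Since neither the local theory nor the continuous-time theory restricts $c$, one may suspect that these restrictions are due only to the choice of merit function. We therefore ask: \emph{for which $c$ can the Newton method of \cite{JT} be globalized by step sizes alone, uniformly in $\phi$?} Suppose that the reduced Hessian $(E\,D^2f(x)^{-1}\Et)^{-1}$ has its spectrum in $[\mu_1,\mu_2]$. The answer is governed by the number
\begin{equation}\label{theta}
\theta=\frac{\sqrt{\mu_2}-\sqrt{\mu_1}}{\sqrt c+\sqrt{\mu_1\mu_2/c}} .
\end{equation}

Our contribution has two parts. First, for $\theta<1$ we construct an explicit merit function. Backtracking on it converges from every starting point, at a linear rate that is independent of $\phi$ and of the dimension. Semismoothness is needed only for the final superlinear phase. The result covers nonquadratic $f$, every surjective $E$, both of the ranges of $c$ mentioned above, and a range of $c$ inside the spectrum. Second, we prove that the condition is necessary. If $\theta\ge1$, then no constant step size and no deterministic step size rule works uniformly in $\phi$. If $\theta>1$, then for some $\phi$ there is no merit function at all. The excluded parameters form an interval inside $(\mu_1,\mu_2)$, which is nonempty exactly when $\mu_2/\mu_1\ge17+12\sqrt2$. It then contains $c=\sqrt{\mu_1\mu_2}$, the value that optimizes the worst-case rate of Douglas--Rachford splitting \cite{GB}. We are not aware of an earlier necessary condition of this kind.

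The merit function combines two known devices. One is the difference of two regularized gap functions, that is, the D-gap function of Peng \cite{Peng} and of Yamashita, Taji and Fukushima \cite{YTF}, which is used in hybrid Newton methods such as \cite{PF}. The other is the penalty on the stationarity residual due to Di Pillo and Grippo \cite{DG}. The new ingredient is a choice of unequal weights for which every Newton direction is a descent direction, up to the exact threshold. The counterexamples use a resisting oracle \cite{NY} and convex interpolation, cf.\ \cite{THG}. Cycles on roots of unity were used in \cite{GTD} for the heavy ball method.

Section~\ref{sec:system} records the properties of the Newton direction that we need. The merit function is constructed in Section~\ref{sec:merit}, and the damped method is analyzed in Section~\ref{sec:damped}. Section~\ref{sec:sharp} contains the counterexamples and the resulting characterization of the penalty parameters.

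\subsection{Notations}
The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\preceq$ is the order of symmetric matrices. We write $\Gamma_0(\R^m)$ for the proper, closed, convex functions on $\R^m$. For $b>0$, the Moreau envelope is $\phi_b(z)=\min_u\{\phi(u)+\frac b2\|u-z\|^2\}$, and the minimizer is $\prox{\phi/b}(z)$. Clarke's generalized Jacobian of this map is $\partial(\prox{\phi/b})(z)$. Points and directions in $\R^n\times\R^m$ are written $w=(x,\lambda)$ and $d=(d_x,d_\lambda)$.

The letter $C$ denotes positive constants that depend only on $c$ and on the bounds $\delta,\Lambda,\mu_1,\mu_2$ in Assumption~\ref{ass}. They remain bounded when these five numbers vary in a compact subset of $(0,\infty)$. In particular they do not depend on $\phi$, $m$ or $n$, and any dependence on $1-\theta$ is displayed.

\section{The Lagrange optimality system and Newton directions}\label{sec:system}
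The following assumption is in force throughout.
\begin{assumption}\label{ass}
We have $\phi\in\Gamma_0(\R^m)$, $E$ is surjective, and $f$ has a Hessian $H(x)=D^2f(x)$ that is Lipschitz continuous with constant $K\ge0$. There are $0<\delta\le\Lambda$ and $0<\mu_1<\mu_2$ such that, for all $x$,
\begin{equation*}
\delta I\preceq H(x)\preceq\Lambda I,\qquad
\mu_1I\preceq A(x):=\big(EH(x)^{-1}\Et\big)^{-1}\preceq\mu_2I .
\end{equation*}
\end{assumption}
For $E=I$ we have $A=H$. In general the assumption implies $(\delta/\mu_2)I\preceq E\Et\preceq(\Lambda/\mu_1)I$.

For $b>0$ define the residuals
\begin{equation*}
r(w)=Df(x)+\Et\lambda,\qquad s_b(w)=Ex-\prox{\phi/b}(Ex+\lambda/b).
\end{equation*}
By \cite[Prop.~3.1]{JT}, the function $L_b$ is continuously differentiable, with
\begin{equation}\label{DL}
DL_b(w)d=(r,d_x)+(s_b,\,bEd_x+d_\lambda).
\end{equation}
The optimality condition for the proximity operator reads
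\begin{equation}\label{graph}
\lambda+bs_b\in\partial\phi(Ex-s_b).
\end{equation}
We put $s=s_c$ and $F=(r,s)$, so that the Lagrange optimality system is equivalent to $F(w)=0$.

\begin{definition}
A \emph{Newton direction} at $w$ is a solution $d$ of
\begin{equation}\label{newton}
Jd=-F(w),\qquad
J=\begin{bmatrix}H(x)&\Et\\(I-G)E&-c^{-1}G\end{bmatrix},
\end{equation}
for some $G\in\partial(\prox{\phi/c})(Ex+\lambda/c)$. A direction $d$ is \emph{admissible} at $w$ if
\begin{equation}\label{adm}
H(x)d_x+\Et d_\lambda=-r(w)\quad\text{and}\quad\big(Ed_x+s(w),\,d_\lambda-cs(w)\big)\ge0 .
\end{equation}
\end{definition}
Adding $c\Et$ times the second block row of \eqref{newton} to the first gives the Newton system of \cite[Algorithm~1]{JT}, so the directions are the same. Every $G$ in \eqref{newton} is symmetric and satisfies $0\preceq G\preceq I$ \cite[Thm.~3.2]{PSB}. We shall also use the elementary equivalence
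\begin{equation}\label{ball}
(v-h,\ \ell+ch)\ge0\quad\Longleftrightarrow\quad\|2ch-(cv-\ell)\|\le\|cv+\ell\|,\qquad v,\ell,h\in\R^m .
\end{equation}

\begin{proposition}\label{prop:basic}
The following statements hold.
\begin{itemize}
\item[\textup{(a)}] The matrix $J$ is invertible, $\|J^{-1}\|\le C$, and every Newton direction is admissible.
\item[\textup{(b)}] The increments of $x$, $\lambda$ and $s$ between any two points satisfy
\begin{equation}\label{mono}
(E\Delta x-\Delta s,\ \Delta\lambda+c\Delta s)\ge0 .
\end{equation}
\item[\textup{(c)}] The map $F$ is a bijection of $\R^{n+m}$, and $F$ and $F^{-1}$ are Lipschitz continuous with constant $C$.
\end{itemize}
\end{proposition}
\begin{proof}
Suppose that $\delta I\preceq\tilde H\preceq\Lambda I$ and
\begin{equation}\label{aux}
\tilde Hd_x+\Et d_\lambda=g,\qquad(Ed_x-h,\ d_\lambda+ch)\ge0 .
\end{equation}
The first relation gives $\|d_\lambda\|\le C(\|d_x\|+\|g\|)$. Using both relations, we obtain
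\begin{equation*}
\delta\|d_x\|^2\le(g,d_x)-(Ed_x,d_\lambda)\le(g,d_x)+(h,cEd_x-d_\lambda)\le C(\|g\|+\|h\|)(\|d_x\|+\|g\|).
\end{equation*}
Hence \eqref{aux} implies $\|d\|\le C(\|g\|+\|h\|)$.

Let $Jd$ have the components $g$ and $h$, and put $e=Ed_x+d_\lambda/c$. Then $Ed_x-h=Ge$ and $d_\lambda+ch=c(I-G)e$. Since $G(I-G)\succeq0$, the relations \eqref{aux} hold with $\tilde H=H(x)$. This proves (a).

Part (b) follows from \eqref{graph} and the monotonicity of $\partial\phi$. Thus \eqref{aux} also holds for $d=\Delta w$, $g=\Delta r$ and $h=\Delta s$, with $\tilde H$ the mean of $H$ over the segment joining the two points. Therefore $\|\Delta w\|\le C\|\Delta F\|$. The reverse bound holds because the proximity operator is nonexpansive. The range of $F$ is then closed, and it is open by invariance of domain. This proves (c).
\end{proof}

We denote the unique zero of $F$ by $\bar w=(\bar x,\bar\lambda)$; by \eqref{graph}, $\bar x$ solves \eqref{min}. Along any Lipschitz curve $w(\tau)$, the inequality \eqref{mono} gives
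\begin{equation}\label{monodot}
(E\dot x-\dot s,\ \dot\lambda+c\dot s)\ge0\quad\text{for almost every }\tau .
\end{equation}

\section{The merit function}\label{sec:merit}
\begin{definition}\label{def:merit}
A \emph{merit function} is a locally Lipschitz function $\Psi$ on $\R^{n+m}$ such that
$\limsup_{t\downarrow0}t^{-1}(\Psi(w+td)-\Psi(w))<0$
for every $w\ne\bar w$ and every Newton direction $d$ at $w$.
\end{definition}

Our construction uses a second penalty parameter, $\gamma=\sqrt{\mu_1\mu_2}$, which does not enter the Newton system. Define
\begin{equation*}
N(w)=\begin{cases}
\dfrac{(c+\gamma)^2L_c(w)-4c\gamma L_\gamma(w)}{c^2-\gamma^2},&c\ne\gamma,\\[2ex]
c\|s(w)\|^2,&c=\gamma .
\end{cases}
\end{equation*}
The weights are chosen so that the derivative of $N$ has a bound in which $s_\gamma$ does not appear. This bound is
\begin{equation*}
\mathcal D(w;d)=\frac{c-\gamma}{c+\gamma}(r,d_x)+(s,\,cEd_x-d_\lambda)+\frac{2c}{c+\gamma}\|s\|\,\|\gamma Ed_x+d_\lambda\|,
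\end{equation*}
where $r$ and $s$ are evaluated at $w$.

\begin{lemma}\label{lem:chain}
Along every Lipschitz curve, $\frac{d}{d\tau}N(w(\tau))\le\mathcal D(w(\tau);\dot w(\tau))$ almost everywhere.
\end{lemma}
\begin{proof}
Write $v=E\dot x$ and $\ell=\dot\lambda$. If $c=\gamma$, then \eqref{monodot} and \eqref{ball} give
\begin{equation*}
\dot N=(s,2c\dot s)\le(s,cv-\ell)+\|s\|\,\|cv+\ell\|,
\end{equation*}
which is the claim. Let $c\ne\gamma$, and define $h$ by $2\gamma s_\gamma=(c+\gamma)s+(c-\gamma)h$. Monotonicity of $\partial\phi$, applied to \eqref{graph} with $b=c$ and $b=\gamma$, gives $(s-s_\gamma,cs-\gamma s_\gamma)\le0$. Since
\begin{equation*}
\|2\gamma s_\gamma-(c+\gamma)s\|^2=(c-\gamma)^2\|s\|^2+4\gamma\,(s-s_\gamma,\,cs-\gamma s_\gamma),
\end{equation*}
we have $\|h\|\le\|s\|$. By \eqref{DL},
\begin{align*}
\dot N&=\frac{c-\gamma}{c+\gamma}(r,\dot x)
+\frac{(c+\gamma)^2(s,cv+\ell)-2c\big((c+\gamma)s+(c-\gamma)h,\ \gamma v+\ell\big)}{c^2-\gamma^2}\\
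&=\frac{c-\gamma}{c+\gamma}(r,\dot x)+(s,cv-\ell)-\frac{2c}{c+\gamma}(h,\gamma v+\ell).
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For $\theta<1$ we set
\begin{equation*}
\eps=1-\theta,\qquad\sigma=\frac{4\mu_2(c+\mu_1)}{\eps\,\delta\,(c+\gamma)^2},
\end{equation*}
and define
\begin{equation}\label{M}
M(w)=N(w)+\tfrac\sigma2\|r(w)\|^2,\qquad R(w)=\eps c\|s(w)\|^2+\sigma\|r(w)\|^2 .
\end{equation}
Note that $\sigma\le C\eps^{-1}$ and $\|F\|^2\le C\eps^{-1}R$. The next lemma is where the condition $\theta<1$ enters.

\begin{lemma}\label{lem:descent}
Let $\theta<1$. If $d$ is admissible at $w$, then $\mathcal D(w;d)-\sigma\|r(w)\|^2\le-\frac12R(w)$.
\end{lemma}
\begin{proof}
Write $H=H(x)$, $A=A(x)$, $v=Ed_x$, $\ell=d_\lambda$, and
\begin{equation*}
X=\|H^{1/2}d_x\|,\qquad Y=\sqrt c\,\|s\|,\qquad Z=\|H^{-1/2}r\| .
\end{equation*}
The two relations in \eqref{adm} give
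\begin{equation*}
(s,cv-\ell)\le(v,\ell)-Y^2=-X^2-Y^2-(r,d_x).
\end{equation*}
Multiplying the first relation in \eqref{adm} by $AEH^{-1}$, we find
\begin{equation}\label{reduced}
\gamma v+\ell=(\gamma I-A)v-AEH^{-1}r .
\end{equation}
The matrix $U=A^{1/2}EH^{-1/2}$ satisfies $UU^{\mathrm T}=I$. Hence $\|A^{1/2}v\|\le X$ and $\|AEH^{-1}r\|\le\sqrt{\mu_2}\,Z$. On $[\mu_1,\mu_2]$, the function $a\mapsto\sqrt a-\gamma/\sqrt a$ increases from $\sqrt{\mu_1}-\sqrt{\mu_2}$ to $\sqrt{\mu_2}-\sqrt{\mu_1}$. Therefore
\begin{equation*}
\|\gamma v+\ell\|\le(\sqrt{\mu_2}-\sqrt{\mu_1})X+\sqrt{\mu_2}\,Z .
\end{equation*}
Since $\theta=\sqrt c\,(\sqrt{\mu_2}-\sqrt{\mu_1})/(c+\gamma)$ and $|(r,d_x)|\le XZ$, we obtain
\begin{align*}
\mathcal D(w;d)&\le-X^2-Y^2+2\theta XY+\frac{2Z}{c+\gamma}\big(\gamma X+\sqrt{c\mu_2}\,Y\big)\\
&\le-\frac\eps2(X^2+Y^2)+\frac{2(\gamma^2+c\mu_2)}{\eps(c+\gamma)^2}Z^2
\ \le\ -\frac{\eps c}2\|s\|^2+\frac\sigma2\|r\|^2 .
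\end{align*}
Here we used $2XY\le X^2+Y^2$, Young's inequality, and $Z^2\le\|r\|^2/\delta$.
\end{proof}

\begin{theorem}\label{thm:merit}
Let $\theta<1$. Then $M$ is a merit function, and the following estimates hold at every $w$.
\begin{itemize}
\item[\textup{(a)}] $\frac14R(w)\le M(w)-M(\bar w)\le C\eps^{-1}\min\{R(w),\|F(w)\|^2\}$.
\item[\textup{(b)}] For every Newton direction $d$ at $w$ and every $t\in[0,1]$,
\begin{equation*}
M(w+td)\le M(w)-\tfrac t2R(w)+C\eps^{-1}\big(1+\eps^{-1}K\|F(w)\|\big)\,t^2R(w).
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:basic}(c), $w(\tau)=F^{-1}((1-\tau)F(w))$, $0\le\tau\le1$, is a Lipschitz curve from $w$ to $\bar w$. Along it, $\dot r=-r(w)$ and $\dot s=-s(w)$. By the chain rule and \eqref{monodot}, the direction $(1-\tau)\dot w(\tau)$ is admissible at $w(\tau)$ for almost every $\tau$. As $\mathcal D$ is positively homogeneous in $d$, Lemmas~\ref{lem:chain} and~\ref{lem:descent} give
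\begin{equation*}
(1-\tau)\tfrac{d}{d\tau}M(w(\tau))\le-\tfrac12R(w(\tau))=-\tfrac12(1-\tau)^2R(w).
\end{equation*}
Dividing by $1-\tau$ and integrating yields the lower bound in (a).

The function $\mathcal D(\cdot\,;d)$ is Lipschitz continuous with constant $C\|d\|$. Lemma~\ref{lem:chain} on a segment therefore gives
\begin{equation}\label{segment}
N(w'+td)\le N(w')+t\,\mathcal D(w';d)+Ct^2\|d\|^2\qquad\text{for all }w',\ d\text{ and }t\ge0 .
\end{equation}
Take $w'=\bar w$, $d=w-\bar w$ and $t=1$. Since $\mathcal D(\bar w;\cdot)=0$, we get $M(w)-M(\bar w)\le C\|F(w)\|^2+\frac\sigma2\|r(w)\|^2$. This implies the upper bound in (a).

Now let $d$ be a Newton direction, so that $\|d\|\le C\|F\|$. We have $r(w+td)=(1-t)r+e$, where $e=Df(x+td_x)-Df(x)-tH(x)d_x$ satisfies $\|e\|\le\min\{\Lambda t\|d\|,\frac K2t^2\|d\|^2\}$. Hence
\begin{equation*}
\|r(w+td)\|^2\le(1-t)^2\|r\|^2+\|e\|(2\|r\|+\|e\|)\le(1-t)^2\|r\|^2+CKt^2\|F\|^3 .
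\end{equation*}
Together with \eqref{segment} and Lemma~\ref{lem:descent}, this shows that
\begin{equation*}
M(w+td)-M(w)\le-\tfrac t2R+t^2\big(C\|F\|^2+\tfrac\sigma2\|r\|^2+C\sigma K\|F\|^3\big).
\end{equation*}
Part (b) follows from $\|F\|^2\le C\eps^{-1}R$ and $\sigma\le C\eps^{-1}$. Finally, $M$ is locally Lipschitz, so (b) shows that it is a merit function.
\end{proof}

\begin{remark}
For $c\ne\gamma$ one can write
\begin{equation*}
N=\frac{c-\gamma}{c+\gamma}\,L_c+\frac{4c\gamma}{c+\gamma}\,\frac{L_c-L_\gamma}{c-\gamma}.
\end{equation*}
When $E=I$ and $r=0$, the first term is a multiple of the forward-backward envelope and the second is a function of D-gap type. The weight of the envelope changes sign at $c=\gamma$.
\end{remark}

\section{Damped Newton method for the Lagrange optimality system}\label{sec:damped}
\subsection{Global convergence}
Algorithm~\ref{alg} adds a line search to the method of \cite{JT}. The Newton system and the penalty parameter are left unchanged.

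\begin{algorithm}[H]
\caption{Damped Newton algorithm for $\theta<1$.}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $w^0\in\R^n\times\R^m$ and set $k=0$.
\WHILE{$F(w^k)\ne0$}
\STATE Compute a Newton direction $d^k$ at $w^k$ from \eqref{newton}.
\STATE Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{test}
M(w^k+td^k)\le M(w^k)-\tfrac t8R(w^k).
\end{equation}
\STATE Set $w^{k+1}=w^k+t_kd^k$ and increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

For the local rate we use the following consequence of semismoothness at $\bar z=E\bar x+\bar\lambda/c$:
\begin{equation}\label{ss}
\sup_{G\in\partial(\prox{\phi/c})(z)}\|\prox{\phi/c}(z)-\prox{\phi/c}(\bar z)-G(z-\bar z)\|=o(\|z-\bar z\|)\quad\text{as }z\to\bar z .
\end{equation}

\begin{theorem}\label{thm:global}
Let $\theta<1$. There is a constant $C\ge1$ such that, for every $w^0$ and with
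\begin{equation*}
\bar t=\frac{\eps}{C\,(1+\eps^{-2}K\|F(w^0)\|)},
\end{equation*}
the following statements hold.
\begin{itemize}
\item[\textup{(a)}] Algorithm~\ref{alg} is well defined, $t_k\ge\bar t/2$, and
\begin{equation}\label{rate}
\|w^k-\bar w\|\le C\eps^{-1}\big(1-\eps\bar t/C\big)^k\,\|w^0-\bar w\| .
\end{equation}
\item[\textup{(b)}] The iteration $w^{k+1}=w^k+td^k$ with a constant step size $t\in(0,\bar t\,]$ satisfies \eqref{rate} with $t$ in place of $\bar t$.
\item[\textup{(c)}] If \eqref{ss} holds, then Algorithm~\ref{alg} either terminates, or takes $t_k=1$ for all large $k$ and converges Q-superlinearly.
\end{itemize}
\end{theorem}
\begin{proof}
Put $V=M-M(\bar w)$. Theorem~\ref{thm:merit}(a) gives
\begin{equation}\label{equiv}
C^{-1}\eps\|F\|^2\le V\le C\eps^{-1}\|F\|^2 .
\end{equation}
Thus $\|F(w)\|\le C\eps^{-1}\|F(w^0)\|$ whenever $M(w)\le M(w^0)$. By Theorem~\ref{thm:merit}(b), every $t\in(0,\bar t\,]$ passes the test \eqref{test} at such a point, provided the constant in $\bar t$ is large enough. By induction, the iterates in (a) and (b) stay in this level set, and $t_k\ge\bar t/2$ in (a). Since $R\ge\eps V/C$, a step of size $t$ that passes the test gives $V(w^{k+1})\le(1-\eps t/C)V(w^k)$. Now \eqref{equiv} and Proposition~\ref{prop:basic}(c) yield (a) and (b), after enlarging $C$.

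Under \eqref{ss} we have $\|F(w)-J(w-\bar w)\|=o(\|w-\bar w\|)$. As $\|J^{-1}\|\le C$ and $w^k\to\bar w$, it follows that $\|w^k+d^k-\bar w\|=o(\|w^k-\bar w\|)$. By \eqref{equiv}, $V(w^k+d^k)=o(R(w^k))$, whereas $V(w^k)\ge\frac14R(w^k)$. Hence $t=1$ passes the test for all large $k$, which proves (c).
\end{proof}

For quadratic $f$ we have $K=0$. Then $\bar t$ does not depend on the starting point, and the factor in \eqref{rate} has the form $1-\eps^2/C$. For $c=\gamma$ an explicit factor is available, which will turn out to be optimal.

\begin{proposition}\label{prop:balanced}
Let $f$ be quadratic, $c=\gamma$ and $\theta<1$. Let $w\ne\bar w$ satisfy $r(w)=0$, and let $d$ be a Newton direction at $w$. Then there is a $t>0$ with $\|s(w+td)-s(w)\|=\frac{1-\theta^2}{1+\theta^2}\|s(w)\|$. For every such $t$,
\begin{equation*}
r(w+td)=0\quad\text{and}\quad\|s(w+td)\|\le\frac{2\theta}{1+\theta^2}\|s(w)\| .
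\end{equation*}
\end{proposition}
\begin{proof}
The first row of \eqref{newton} gives $r(w+td)=0$ for all $t$. Put $\alpha=\arctan\theta<\pi/4$, so that $\sin\alpha=(\sqrt{\mu_2}-\sqrt{\mu_1})/(\sqrt{\mu_2}+\sqrt{\mu_1})$. Let $v=Ed_x$ and $a=cv-d_\lambda$. By \eqref{reduced}, $d_\lambda=-Av$. Hence $a=(cI+A)v$ and $\|cv+d_\lambda\|=\|(cI-A)v\|\le\|a\|\sin\alpha$. With $\Delta s=s(w+td)-s(w)$, the relations \eqref{adm}, \eqref{mono} and \eqref{ball} give
\begin{equation*}
\|-2cs-a\|\le\|a\|\sin\alpha,\qquad\|2c\,\Delta s/t-a\|\le\|a\|\sin\alpha\quad(t>0).
\end{equation*}
As $s\ne0$, we have $a\ne0$. So $\|\Delta s\|$ takes every positive value as $t$ varies, and the angle between $-s$ and $\Delta s$ is at most $2\alpha$. If $\|\Delta s\|=\|s\|\cos2\alpha$, then $\|s+\Delta s\|^2\le(1-\cos^22\alpha)\|s\|^2$, which is the claim.
\end{proof}

\subsection{Examples}
\begin{example}
Let $\phi$ be the indicator function of a box or a multiple of the $\ell^1$ norm, as in \cite{JT}. An evaluation of $M$ then requires $f$, $Df$, products with $E$ and $\Et$, and two projections or two soft-thresholdings. If $f$ is quadratic, then $w^k+d^k$ is the primal-dual active set update. The proximity operator is piecewise affine, so the left-hand side of \eqref{ss} vanishes near $\bar z$, and $w+d=\bar w$ for $w$ near $\bar w$. Thus, for $\theta<1$, Algorithm~\ref{alg} is a relaxed active set method that terminates from every starting point and obeys the dimension-free bound \eqref{rate}.
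\end{example}

\begin{example}\label{ex:window}
Solving \eqref{theta} for $\sqrt c$ shows that $\theta\ge1$ if and only if $c_-\le c\le c_+$, where
\begin{equation*}
\sqrt{c_\pm}=\tfrac12\Big(\sqrt{\mu_2}-\sqrt{\mu_1}\pm\sqrt{\mu_1+\mu_2-6\sqrt{\mu_1\mu_2}}\,\Big).
\end{equation*}
If $\mu_2/\mu_1<17+12\sqrt2\approx33.97$, the roots are not real, and Theorem~\ref{thm:global} applies to every $c>0$. Otherwise $\mu_1<c_-\le\gamma\le c_+<\mu_2$. For $\mu_1=1$ and $\mu_2=100$, the excluded interval is approximately $[1.69,\,59.3]$. As $\mu_2/\mu_1\to\infty$, we have $c_-/\mu_1\to1$ and $c_+/\mu_2\to1$.
\end{example}

\section{Sharpness of the threshold}\label{sec:sharp}
In this section we construct problems on which the Newton direction is a fixed complex multiple $\xi$ of the error $w-\bar w$. A step of size $t$ then multiplies the error by $1+t\xi$. For $\theta>1$ the number $\xi$ can be purely imaginary, so that no real $t$ reduces the error.

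\subsection{A family of problems in four variables}
We identify $\R^4$ with $\CC^2$, so that $(u,u')=\re u^*u'$, where $u^*$ is the conjugate transpose. Let
\begin{equation}\label{model}
n=m=4,\qquad E=I,\qquad f(x)=\tfrac12x^*Ax,\qquad A=\operatorname{diag}(\mu_1,\mu_2).
\end{equation}
Assumption~\ref{ass} holds with $\delta=\mu_1$, $\Lambda=\mu_2$ and $K=0$. Define $\alpha_1,\alpha_2\in(-\frac\pi2,\frac\pi2)$ by
\begin{equation*}
\sin\alpha_1=\frac{c-\mu_1}{c+\mu_1},\qquad\sin\alpha_2=\frac{\mu_2-c}{\mu_2+c},\qquad\text{so that}\quad\cos\alpha_j=\frac{2\sqrt{c\mu_j}}{c+\mu_j}.
\end{equation*}
With $\Sigma=\cos\alpha_1+\cos\alpha_2$, we have
\begin{equation}\label{angles}
\frac{\sin\alpha_1+\sin\alpha_2}{\Sigma}=\frac{2c(\mu_2-\mu_1)}{2\sqrt c\,(\sqrt{\mu_1}+\sqrt{\mu_2})(c+\gamma)}=\theta .
\end{equation}
Put $\pi_j=\cos\alpha_j/\Sigma$ and $\hat x=(\sqrt{\pi_1/\mu_1},\sqrt{\pi_2/\mu_2})$, so that $\hat x^*A\hat x=1$. The starting point will be $w^0=(\hat x,-A\hat x)$, for which $r(w^0)=0$.

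We shall prescribe the residual $s(w^0)=y\in\CC^2$ and the Newton direction $\xi w^0$, with $\xi\in\CC$. To describe the possible choices, define
\begin{align*}
\chi(y,\xi)&=(y+\xi\hat x,\ cy+\xi A\hat x)=c\|y\|^2+|\xi|^2+\re\big(\xi\,y^*(A+cI)\hat x\big),\\
\mathcal Y&=\{y\in\CC^2:\ \im y^*(A-cI)\hat x=0,\ \ \chi(y,-1)<0\},\\
\mathcal B&=\{\xi\in\CC:\ |\xi+1-i\theta|<\theta\}.
\end{align*}

\begin{lemma}\label{lem:disc}
The set $\mathcal Y$ is a nonempty open ball in a real subspace of dimension three, and $\chi(y,0)>0$ for $y\in\mathcal Y$. For every $\xi\in\mathcal B$ there is a $y\in\mathcal Y$ with $\chi(y,\xi)<0$.
\end{lemma}
\begin{proof}
Since $\mu_1\ne\mu_2$, we have $(A-cI)\hat x\ne0$. The point $y_0=(A+cI)\hat x/(2c)$ satisfies the linear equation in the definition of $\mathcal Y$, and
\begin{equation*}
\chi(y,-1)=c\|y-y_0\|^2-\tfrac1{4c}\|(A-cI)\hat x\|^2 .
\end{equation*}
Thus $\mathcal Y$ is a ball as stated. It does not contain $0$, because $\chi(0,-1)=1$. Hence $\chi(y,0)=c\|y\|^2>0$ on $\mathcal Y$.

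Consider $\hat y=(\sqrt{\pi_1/c}\,e^{-i\alpha_2},\sqrt{\pi_2/c}\,e^{-i\alpha_1})$. Then $c\|\hat y\|^2=1$ and, by \eqref{angles},
\begin{align*}
\hat y^*(A+cI)\hat x&=\tfrac2\Sigma\big(e^{i\alpha_2}+e^{i\alpha_1}\big)=2(1+i\theta),\\
\hat y^*(A-cI)\hat x&=\tfrac2\Sigma\big(-e^{i\alpha_2}\sin\alpha_1+e^{i\alpha_1}\sin\alpha_2\big)\in\R .
\end{align*}
Therefore $\chi(\hat y,\xi)=|\xi+1-i\theta|^2-\theta^2$. In particular $\chi(\hat y,-1)=0$, so $\hat y$ lies in the closure of $\mathcal Y$. For $\xi\in\mathcal B$, any $y\in\mathcal Y$ close enough to $\hat y$ satisfies $\chi(y,\xi)<0$.
\end{proof}

Now let $y\in\mathcal Y$ and $\xi\in\CC$ satisfy $\chi(y,\xi)=0$. Put $p=\hat x-y$ and $q=cy-A\hat x$. Then
\begin{equation*}
\re p^*q=-\chi(y,-1)>0,\qquad\im p^*q=\im y^*(A-cI)\hat x=0 .
\end{equation*}
Consequently the matrix
\begin{equation*}
B=\frac{qq^*}{p^*q}+I-\frac{pp^*}{p^*p}
\end{equation*}
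is Hermitian and positive definite, and $Bp=q$. For $u\in\CC^2$ define
\begin{equation*}
\psi(u)=\tfrac12u^*Bu,\qquad v(u)=\frac{p^*u}{p^*p}\,(cy+\xi A\hat x),
\end{equation*}
and let $G(u)$ be the orthogonal projection of $\R^4$ onto the real orthogonal complement of $v(u)$. The next lemma gives a function whose proximity operator has, at prescribed points, the values of that of $\psi$ but the Jacobians $G(u)$.

\begin{lemma}\label{lem:interp}
Let $y\in\mathcal Y$ and $\chi(y,\xi)=0$. Let $\mathcal P\subset\CC^2$ be a bounded set that contains $0$ and $p$ and consists of isolated points. There is a Lipschitz continuous convex function $\phi\ge0$ with the following properties.
\begin{itemize}
\item[\textup{(a)}] The solution is $\bar w=0$. If $\mathcal P$ is finite, then $\phi$ is a maximum of finitely many affine functions.
\item[\textup{(b)}] For $u\in\mathcal P$ and $b>0$, we have $\phi(u)=\psi(u)$, and for all sufficiently small $e$,
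\begin{equation*}
\prox{\phi/b}(u+Bu/b+e)=u+G(u)e .
\end{equation*}
\item[\textup{(c)}] If $\zeta\in\CC\setminus\{0\}$ and $\zeta p$ lies in the closure of $\mathcal P$, then $\xi\zeta w^0$ is a Newton direction at $\zeta w^0$. It is the only one if $\zeta p\in\mathcal P$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\beta>0$ be the smallest eigenvalue of $B$. For $u\in\mathcal P$, put $\Delta_u=\operatorname{dist}(u,\mathcal P\setminus\{u\})>0$ and choose $\eta_u>0$ with $\eta_u\|v(u)\|\le\beta\Delta_u/4$. Define
\begin{equation*}
g_u(z)=\psi(u)+(Bu,z-u)+\eta_u|(v(u),z-u)|,\qquad\phi=\sup_{u\in\mathcal P}g_u .
\end{equation*}
As $\mathcal P$ is bounded, the functions $g_u$ have a common Lipschitz constant. For $u'\ne u$ in $\mathcal P$,
\begin{equation*}
g_{u'}(u)\le\psi(u)-\tfrac\beta2\|u-u'\|^2+\tfrac\beta4\Delta_{u'}\|u-u'\|\le g_u(u)-\tfrac\beta4\Delta_u^2 .
\end{equation*}
Hence $\phi$ is finite, convex and Lipschitz continuous, and $\phi=g_u$ near $u$. Since $g_0=0$, we have $\phi\ge0=\phi(0)$, and (a) follows.

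For small $e$, the point $z=u+G(u)e$ satisfies $(v(u),z-u)=0$. Thus
\begin{equation*}
b(u+Bu/b+e-z)=Bu+b(I-G(u))e\in Bu+[-\eta_u,\eta_u]\,v(u)=\partial\phi(z),
\end{equation*}
which proves (b).

At $w=\zeta w^0$ we have $x+\lambda/c=\zeta p+B(\zeta p)/c$. The map $G$ is continuous at $\zeta p$, because either $v(\zeta p)\ne0$ or $v$ vanishes identically. By (b) and a passage to the limit, $\prox{\phi/c}(x+\lambda/c)=\zeta p$, and $G(\zeta p)$ belongs to the generalized Jacobian there. It is the only element if $\zeta p\in\mathcal P$. In particular, $r(w)=0$ and $s(w)=\zeta y$.

The direction $d=\xi\zeta w^0$ satisfies the first row of \eqref{newton}. The second row reads $d_x+s=G(\zeta p)(d_x+d_\lambda/c)$. It holds because
\begin{equation*}
d_x+d_\lambda/c=(d_x+s)-v(\zeta p)/c\quad\text{and}\quad\big(d_x+s,\ v(\zeta p)\big)=|\zeta|^2\chi(y,\xi)=0 .\qedhere
\end{equation*}
\end{proof}

\subsection{Lower bounds and the characterization}
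We first specify what a step size rule may do.
\begin{definition}
A \emph{step size rule} is a deterministic procedure that knows $f$, $E$, $c$ and $w^0$, and accesses $\phi$ through \emph{queries}. A query is either a point $u$, answered by $\phi(u)$, or a pair $(z,b)$ with $b>0$, answered by $u=\prox{\phi/b}(z)$, $\phi(u)$ and $\partial(\prox{\phi/b})(z)$. Step $k$ begins with the query $(Ex^k+\lambda^k/c,\,c)$ and the selection of a Newton direction $d^k$. After any further queries, and using all earlier answers, the rule chooses $t_k\in\R$ and sets $w^{k+1}=w^k+t_kd^k$.
\end{definition}
This includes monotone and nonmonotone backtracking on the objective, on $\|F\|$, or on any combination of augmented Lagrangians. Below, \emph{polyhedral} means a maximum of finitely many affine functions.

\begin{theorem}\label{thm:lower}
Let $f$ and $E$ be given by \eqref{model}, and let $w^0=(\hat x,-A\hat x)$.
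\begin{itemize}
\item[\textup{(a)}] Let $t\in(0,1]$ and $t>2(1-\theta)$. There is a polyhedral $\phi$ for which the iteration $w^{k+1}=w^k+td^k$ is periodic and not constant. The map $F$ is affine near each point of the cycle, and the cycle attracts a neighborhood of $w^0$.
\item[\textup{(b)}] Let $0<\rho<2\theta/(1+\theta^2)$ if $\theta\le1$, and let $\rho=1$ if $\theta>1$. For every step size rule and every $Q\in\mathbb N$, there is a polyhedral $\phi$ such that
\begin{equation*}
\|w^{k+1}-\bar w\|\ge\rho\,\|w^k-\bar w\|>0
\end{equation*}
for every step completed within the first $Q$ queries.
\item[\textup{(c)}] If $\theta>1$, there is a Lipschitz continuous convex $\phi$ for which no merit function exists.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\Gamma=\{\xi:|1+t\xi|=1\}$, the circle with center $-1/t$ and radius $1/t$. The closure of $\mathcal B$ contains $-1$, which is strictly inside $\Gamma$. The distance $\Delta$ between the centers of $\mathcal B$ and $\Gamma$ satisfies
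\begin{equation*}
\Delta^2-(1/t-\theta)^2=1-2(1-\theta)/t>0 .
\end{equation*}
Hence $\Delta+\theta>1/t$, and $\mathcal B$ also has points strictly outside $\Gamma$. So $\mathcal B$ meets $\Gamma$. By Lemma~\ref{lem:disc}, there is a $y_1\in\mathcal Y$ for which the relatively open set $\mathcal U=\{\xi\in\Gamma:\chi(y_1,\xi)<0\}$ is nonempty. It omits $0\in\Gamma$, so it has a boundary point $\xi_1$ in $\Gamma$, and $\chi(y_1,\xi_1)=0$.

Since $\chi(\cdot,\xi_1)$ is strictly convex and $\mathcal Y$ is a relatively open ball, there is a $y_2\in\mathcal Y$ with $\chi(y_2,\xi_1)>0$. Choose $\xi\in\mathcal U$ such that $\omega=1+t\xi$ is a root of unity, and so close to $\xi_1$ that $\chi(y_2,\xi)>0$. Then $\omega\ne1$, and $\chi(y,\xi)=0$ for some $y\in\mathcal Y$ between $y_1$ and $y_2$.

Apply Lemma~\ref{lem:interp} with $\mathcal P=\{0\}\cup\{\omega^kp:k\ge0\}$. The iterates are $w^k=\omega^kw^0$, and $F$ is affine near each of them. Therefore $w+d$ is constant for $w$ near $w^k$, and the iteration there is $w\mapsto w^{k+1}+(1-t)(w-w^k)$. This proves that the cycle is attracting.

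(b) There is a $\xi'\in\mathcal B$ with $\im\xi'\ge\rho|\xi'|$. If $\theta>1$, take $\xi'=i\theta$. If $\theta\le1$, take $\xi'$ close to $(\theta^2-1+2i\theta)/(1+\theta^2)$, which has modulus one and lies on the boundary of $\mathcal B$. By Lemma~\ref{lem:disc}, there is a $y\in\mathcal Y$ with $\chi(y,\xi')<0<\chi(y,0)$. Hence $\chi(y,\xi)=0$ for some positive multiple $\xi$ of $\xi'$, and
\begin{equation}\label{nogain}
|1+t\xi|\ge\im\xi/|\xi|\ge\rho\qquad\text{for all }t\in\R .
\end{equation}

Run the rule for at most $Q$ queries with the following answers. Answer a point $u$ by $\psi(u)$. Answer a pair $(z,b)$ by $u=(I+B/b)^{-1}z$, $\psi(u)$ and $\{G(u)\}$. Let $\mathcal P$ consist of $0$, $p$ and the finitely many points $u$ that occur, and let $\phi$ be given by Lemma~\ref{lem:interp}. By part (b) of that lemma, all the answers are correct for $\phi$. Since the rule is deterministic, it makes the same queries and the same steps when applied to $\phi$. By part (c) of the lemma and induction, each $w^k$ is a nonzero complex multiple of $w^0$ and $w^{k+1}=(1+t_k\xi)w^k$. As $\bar w=0$, the claim follows from \eqref{nogain}.

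(c) Take $y$ and $\xi$ as in (b); now $\xi$ is purely imaginary. Apply Lemma~\ref{lem:interp} with
\begin{equation*}
\mathcal P=\{0,p\}\cup\{(2+1/j)e^{ij}p:\ j=1,2,\dots\}.
\end{equation*}
The points of $\mathcal P$ are isolated, and its closure contains $\zeta p$ whenever $|\zeta|=2$. Thus $\xi w$ is a Newton direction at every point $w$ of the circle $\{\zeta w^0:|\zeta|=2\}$. Let $\Psi$ be locally Lipschitz, and let $w$ minimize $\Psi$ on this circle. The point $e^{t\xi}w$ lies on the circle and differs from $w+t\xi w$ by $O(t^2)$. Hence $\Psi(w+t\xi w)\ge\Psi(w)-O(t^2)$, and $\Psi$ is not a merit function.
\end{proof}

\begin{remark}
For quadratic $f$, Theorem~\ref{thm:global} has the correct order as $\theta\uparrow1$. Constant steps up to $\eps/C$ always converge, whereas steps larger than $2\eps$ can cycle. The convergence factor $1-\eps^2/C$ is achieved, whereas no rule with a bounded number of queries per step can guarantee a factor below
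\begin{equation*}
\frac{2\theta}{1+\theta^2}=1-\frac{\eps^2}{1+\theta^2}.
\end{equation*}
For $c=\gamma$ and $r(w^0)=0$, this last factor is exact, since the step size in Proposition~\ref{prop:balanced} can be approximated by bisection.
\end{remark}

We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:equiv}
Fix $0<\mu_1<\mu_2$ and $c>0$. Consider all problems \eqref{min}, in all dimensions, in which $E=I$, $\phi\in\Gamma_0(\R^n)$, and $f$ is quadratic with $\mu_1I\preceq D^2f\preceq\mu_2I$. The following statements are equivalent.
\begin{itemize}
\item[\textup{(a)}] \textup{(threshold)} $\sqrt{\mu_2}-\sqrt{\mu_1}<\sqrt c+\sqrt{\mu_1\mu_2/c}$.
\item[\textup{(b)}] \textup{(constant step size)} There is a $t\in(0,1]$ such that $w^{k+1}=w^k+td^k$ converges to $\bar w$ for every problem, every starting point and every choice of Newton directions.
\item[\textup{(c)}] \textup{(uniform complexity)} There are a step size rule and a number $Q$ such that, for every problem and every starting point, an iterate with $\|w^k-\bar w\|\le\frac12\|w^0-\bar w\|$ is produced within $Q$ queries.
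\end{itemize}
\end{theorem}
\begin{proof}
Statement (a) says that $\theta<1$. In this case Theorem~\ref{thm:global}, with $K=0$, $\delta=\mu_1$ and $\Lambda=\mu_2$, gives (b). It also bounds both the number of steps of Algorithm~\ref{alg} needed to halve the error and the number of trials in each line search. This gives (c).

Let $\theta\ge1$. Every $t\in(0,1]$ satisfies $t>2(1-\theta)$, so (b) fails by Theorem~\ref{thm:lower}(a). Given a rule and $Q$, we can choose $\rho\le1$ in Theorem~\ref{thm:lower}(b) with $\rho^Q>\frac12$. Every step uses at least one query, so (c) fails as well.
\end{proof}

\section{Conclusion}
The penalty parameter plays no role in the hypotheses for local convergence of Newton's method on the Lagrange optimality system, but it decides whether damping can globalize the method uniformly in $\phi$. For $\theta<1$, the function $M$ in \eqref{M} provides the merit function asked for in \cite{JT}, with a global linear rate and a transition to full steps. For $\theta\ge1$, no deterministic step size rule has a uniform guarantee, and such a guarantee for a deterministic method requires a change of the direction or of the penalty.

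The lower bounds concern the whole class of convex functions. The function $\phi$ in Theorem~\ref{thm:lower}(a) and (b) depends on the step size or on the rule and $Q$, and no failure is asserted for a particular regularizer such as the $\ell^1$ norm. We have not decided whether randomized step sizes can move the threshold, or whether a merit function in the weak sense of Definition~\ref{def:merit} always exists when $\theta=1$.

\end{document}
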